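# Cauchy errors and false limits of a simulated Bayesian estimator for discretely observed diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth, uniformly elliptic, ergodic scalar diffusion with a scalar parameter is observed at $N+1$ equally spaced times. The posterior is computed from an untrimmed Gaussian kernel estimate of the transition density, with $N^\alpha$ simulations, bandwidth $N^{-\beta}$ and $N^\gamma$ Euler steps. We prove an almost sure rate of convergence for every tuning with $\alpha>\beta+\min(\beta,1/2)$. Under a tail hypothesis and conditions on the parameter set, we show that this threshold is sharp and, for $\alpha\ne\beta$, identify the limit below it. The limit is a constrained Kullback–Leibler projection if $\alpha>\beta$, and the solution of a quantization problem if $\alpha<\beta$. Under a second tail hypothesis, for $\beta<1/2$ and $1<\alpha<\min(4\beta,1+\beta,2\beta+\gamma)$, the difference between the simulated and exact Bayesian estimators is asymptotically Cauchy. We verify both hypotheses for a class of nonlinear diffusions.

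## 1. Introduction

Let $Y_0,\dots,Y_N$ be equally spaced observations of a diffusion with transition density $p_{\theta_0}$. For a prior density $\pi$, the Bayesian estimator of $f(\theta_0)$ is

$$E_N[f]=\frac{\int f e^{L_N}\pi\,d\theta}{\int e^{L_N}\pi\,d\theta},\qquad L_N(\theta)=\sum_{i=1}^N\ln p_\theta(Y_{i-1},Y_i).\tag{1}$$

When $p_\theta$ is unknown, one can simulate $n$ Euler paths with $m$ steps from $y$ and smooth their endpoints $X_k^y(\theta)$:

$$\hat p_\theta(y,z)=\frac1n\sum_{k=1}^nK_h\big(z-X_k^y(\theta)\big),\qquad K_h(x)=\frac{e^{-x^2/2h^2}}{h\sqrt{2\pi}}.\tag{2}$$

Substitution in (1) gives a log-likelihood $\hat L_N$, a posterior $\hat\Pi_N$ and an estimator $\hat E_N[f]$. We take

$$n=\lceil N^\alpha\rceil,\qquad h=N^{-\beta},\qquad m=\lceil N^\gamma\rceil,\qquad \alpha,\beta,\gamma>0.$$

Kohatsu-Higa, Vayatis and Yasuda [11] give conditions under which $\hat E_N[f]-E_N[f]=O(N^{-1/2+\varepsilon})$ almost surely. For smooth diffusions they require $\alpha>8\beta+1+C_0$, where $C_0>0$ depends on the model. Their broader aim is to understand why a given tuning succeeds or fails. This requires knowing what the estimator does outside such a sufficient region, which is the subject of this paper.

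Put $\alpha_c=\beta+\min(\beta,1/2)$. For the scalar elliptic diffusions of Assumption 2.1 we prove three results.

* **Rate.** If $\alpha>\alpha_c$, the estimation error is almost surely $O(N^{-r+\varepsilon})$, where $r=\min\{1/2,\alpha/2,2\beta,\gamma,\alpha-\alpha_c\}$. In particular, $n=N$, $h=N^{-1/4}$ and $m=\lceil\sqrt N\rceil$ give the rate of [11], whose condition needs more than $N^3$ simulations at this bandwidth.
* **Cauchy law.** Under a tail hypothesis (R), and in an explicit open set of tunings, $\hat E_N[f]-E_N[f]$ has a Cauchy limit at scale $N^{o(1)}/(nh^2)$. In part of this set the Cauchy term exceeds the statistical error, and equal-tailed credible intervals have coverage tending to zero.
* **False limits.** Under a tail hypothesis (K) and conditions on the parameter set, the posterior is inconsistent for $\alpha<\alpha_c$, and we identify its limit for $\alpha\neq\beta$. For the Ornstein–Uhlenbeck process, the squared volatility is overestimated by a factor which rises continuously from 1 to 2 as $\alpha$ falls from $\alpha_c$ to $\beta$, and then jumps to 3.

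Likelihoods of type (2) go back to Diggle and Gratton [5]. Fermanian and Salanié [7] and Kristensen and Shin [13] prove asymptotic efficiency of maximum likelihood versions in which small density values are trimmed. Kristensen and Salanié [12] expand the bias and variance of approximate estimators. Gaussian limits for other simulated likelihood estimators appear in [1] and [4]. Ogden [17] gives general conditions on the score error under which an approximate posterior is valid. The effects studied here come from the observations that trimming removes. To our knowledge, neither the Cauchy law nor these limits have been obtained before.

Several ingredients are borrowed. The dominance of tail gaps in the logarithm of a kernel estimate was found, in the context of bandwidth selection, by Schuster and Gregory [18] and Hall [8]. The functional which appears for $\alpha<\beta$ is Zador's random quantization error [19]. The notation $\prec$ below is adapted from [6].

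**Idea of the proof.** Where simulated points are more than $h$ apart, $\ln\hat p_\theta(y,z)$ is essentially $-(z-X_*)^2/2h^2$, with $X_*$ the point nearest to $z$. The signed gap $z-X_*$ is nearly Laplace distributed with scale $1/(2np_\theta(y,z))$. At the true parameter, $1/p_{\theta_0}(Y_0,Y_1)$ has tail index one. The gaps therefore add a symmetric 1-stable term to the score. At other parameters the tail index is different, and the squared gaps exclude every $\theta$ whose index is too small. The main technical work is to control the remaining observations uniformly in $\theta$, although they all share the same simulations.

Section 2 states the results, and Section 3 verifies the tail hypotheses for a class of diffusions. Section 4 derives the rate from Proposition 4.1, which is proved in Section 5. Sections 6 and 7 treat the Cauchy law and the false limits. The Appendix contains density and concentration estimates.

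## 2. Framework and main results

### 2.1. Framework

Let $\Theta$ be a compact interval with $\theta_0$ in its interior. For fixed $\Delta>0$, let $X^y(\theta)$ be the value at time $\Delta$ of the solution of

$$dX_t=b(\theta,X_t)\,dt+\sigma(\theta,X_t)\,dW_t,\qquad X_0=y.$$

Its density is $p_\theta(y,\cdot)$. We write $p_0=p_{\theta_0}$ and $\partial=\partial/\partial\theta$.

**Assumption 2.1.**

1. *(Coefficients)* $b$ and $\sigma$ are smooth and $\inf\sigma>0$. The function $\sigma$, all its derivatives, and all derivatives of $b$ involving the space variable are bounded.
2. *(Observations)* $yb(\theta_0,y)\le C-cy^2$ for some $c,C>0$. The chain $(Y_i)$ has transition density $p_0$ and is stationary, with marginal law $\mu$. The law of $(Y_0,Y_1)$ is denoted by $Q$.
3. *(Identifiability)* $p_\theta\ne p_0$ for $\theta\neq\theta_0$, and $I:=Q(\partial\ln p_{\theta_0})^2>0$.
4. *(Prior)* $\pi\in C^1(\Theta)$ is strictly positive.

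The initial density factor used in [11] can be absorbed in $\pi$, with no change to the proofs, if it is positive and $C^1$ in $\theta$.

The variables $X_k=X_k^y(\theta)$ in (2) are Euler approximations driven by independent Brownian motions $W^1,\dots,W^n$. These are independent of the data and are the same for all $(\theta,y)$. Put $V_k=\partial X_k$. Let $p^m_\theta(y,\cdot)$ be the density of $X_k$, and let $\bar p_\theta=E\hat p_\theta=K_h*p_\theta^m$.

### 2.2. Main results

**Theorem 2.2 (Rate).** *Suppose that Assumption 2.1 holds and $\alpha>\alpha_c$. Put*

$$r=\min\{1/2,\ \alpha/2,\ 2\beta,\ \gamma,\ \alpha-\alpha_c\}.$$

*For every $\varepsilon>0$ there is $c>0$ such that, almost surely for all large $N$, the density of $\hat\Pi_N$ is at most $\exp(-N^c)$ on $\{|\theta-\theta_0|\ge N^{-r+\varepsilon}\}$. In particular, $\hat E_N[f]-f(\theta_0)=O(N^{-r+\varepsilon})$ almost surely for $f\in C^1(\Theta)$.*

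For the limit law, take $W$ independent of $Y_0$ and set

$$T=\frac{|\partial X^{Y_0}(\theta_0)|}{p_0(Y_0,X^{Y_0}(\theta_0))}.$$

**(R).** The function $P(T>x)$ is regularly varying at infinity with index $-1$.

Choose $a_N$ with $NP(T>a_N)\to1$. Then $a_N=N^{1+o(1)}$.

**Theorem 2.3 (Cauchy law).** *Suppose that Assumption 2.1 and (R) hold, and that*

$$\beta<1/2,\qquad 1<\alpha<\min\{4\beta,\ 1+\beta,\ 2\beta+\gamma\}.\tag{3}$$

*Then, for $f\in C^2(\Theta)$ and a standard Cauchy variable $\mathcal C$,*

$$\frac{Nnh^2}{a_N}\big(\hat E_N[f]-E_N[f]\big)\ \Longrightarrow\ \frac{\pi f'(\theta_0)}{4I}\,\mathcal C ,$$

*where $\pi$ on the right is the numerical constant. If also $\alpha<2\beta+1/2$, then $E_N[f]$ may be replaced by $f(\theta_0)$. In that case the exponent $r=\alpha-2\beta$ is exact, and the coverage of the equal-tailed credible interval of any fixed level in $(0,1)$ tends to zero.*

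The last result uses the tail index of $1/p_\theta$ under the true law.

**(K).** As $u\downarrow0$, $\ln Q(p_\theta\le u)/\ln u$ converges uniformly on $\Theta$ to a continuous function $\kappa(\theta)>0$.

We shall see that $\kappa(\theta_0)=1$. Define

$$\ell(\theta)=Q\ln p_\theta,\qquad Z(\theta)=Qp_\theta^{-2}\in(0,\infty].$$

We say that $\hat\Pi_N$ *concentrates on* a set if the mass of each neighbourhood of that set tends to one in probability.

**Theorem 2.4 (Limits).** *Suppose that Assumption 2.1 and (K) hold. Let $\gamma>0$ be arbitrary.*

1. *If $\alpha<\alpha_c$ and $\max\kappa>1$, then some neighbourhood of $\theta_0$ has $\hat\Pi_N$-mass tending to zero in probability.*
2. *Let $\alpha>\beta$ and put*
$$\kappa_*=\min\Big\{\frac{2\beta}{\alpha},\ \frac{2}{1+2\alpha-2\beta}\Big\}.$$
*Suppose that $\Theta_*=\{\kappa\ge\kappa_*\}$ is nonempty and is the closure of $\{\kappa>\kappa_*\}$. Then $\hat\Pi_N$ concentrates on the maximizers of $\ell$ over $\Theta_*$.*
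3. *Let $\alpha<\beta$, and suppose that some minimizer of $Z$ has $\kappa>2$. Then $\hat\Pi_N$ concentrates on the minimizers of $Z$.*

In part 2, $\kappa_*>1$ exactly when $\alpha<\alpha_c$. We do not identify the limit on the line $\alpha=\beta$. When $r<1/2$, we prove that it is exact only in the region of Theorem 2.3.

## 3. The tail hypotheses for asymptotically linear diffusions

In this section suppose, in addition to Assumption 2.1, that

$$b=-\nu(\theta)y+b_1(\theta,y),\qquad \sigma=s(\theta)+\sigma_1(\theta,y),$$

where $\nu,s$ are smooth and positive and, for all $i,j\ge0$,

$$|\partial^i\partial_y^jb_1|\le C_{ij}(1+|y|)^{-j},\qquad |\partial^i\partial_y^j\sigma_1|\le C_{ij}(1+|y|)^{-2-j}.$$

These conditions do not restrict the shape of the coefficients on bounded sets. Put $A=e^{-\nu\Delta}$ and $v=s^2(1-A^2)/2\nu$. A subscript $0$ denotes the value at $\theta_0$.

**Proposition 3.1.** *Hypothesis (K) holds with*

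$$\kappa(\theta)=\frac{v(\theta)}{v_0+(A(\theta)-A_0)^2s_0^2/2\nu_0}.$$

*If $v'(\theta_0)\ne0$, then $\max\kappa>1$, and (R) holds with $P(T>x)\sim|v'(\theta_0)|/x$. Thus one may take $a_N=|v'(\theta_0)|N$.*

*Proof.* Let $F_\theta(y)=\int_0^y\sigma(\theta,x)^{-1}dx$. Both $F_\theta(y)-y/s$ and its $\theta$-derivative are bounded. By Itô's formula, $U_t=F_\theta(X_t)$ solves

$$dU_t=(-\nu U_t+g(U_t))\,dt+dW_t,$$

where $g$, $(1+|u|)g'$, $g''$ and $\partial g$ are bounded. Relative to the case $g=0$, its law has density

$$\exp\Big(\int_{U_0}^{U_\Delta}g(u)\,du+\int_0^\Delta\Phi(U_t)\,dt\Big),\qquad \Phi(u)=\nu ug(u)-\tfrac12g'(u)-\tfrac12g(u)^2 .$$

The function $\Phi$ is Lipschitz. The Ornstein–Uhlenbeck bridge has the form $c_{\Delta-t}U_0+c_tU_\Delta+B_t$, where $c_t=\sinh(\nu t)/\sinh(\nu\Delta)$ and the law of the Gaussian process $B$ does not depend on the endpoints. Hence the logarithm of the ratio of the two transition densities is Lipschitz in the endpoints. Uniformly in $\theta$, this gives

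$$\ln p_\theta(y,z)=-\frac{(z-Ay)^2}{2v}+O(1+|y|+|z|),\qquad \partial_z\ln p_\theta=-\frac zv+O(1+|y|).\tag{4}$$

Moreover, given the endpoints, the law of $B$ has density at most $Ce^{C\|B\|_\infty}$ with respect to its Gaussian law.

The invariant density is proportional to $\sigma^{-2}\exp\int2b/\sigma^2$. So the log-density of $Q$ differs by $O(1+|y|+|z|)$ from that of a stationary Ornstein–Uhlenbeck pair. For that pair, $z-A(\theta)y$ has variance $v_0+(A-A_0)^2s_0^2/2\nu_0$. In computing $Q(p_\theta\le u)$ we may restrict to $|y|,|z|\le C\sqrt{\ln(1/u)}$, where the error terms are $o(\ln(1/u))$. This proves (K). Since $\kappa'(\theta_0)=v'(\theta_0)/v_0$, the assertion on $\max\kappa$ follows.

Now work at $\theta_0$, and write $X=X^y(\theta_0)$ and $V=\partial X^y(\theta_0)$. We have

$$V=\sigma(X)\big(\partial U_\Delta-(\partial F)(X)\big),\qquad \frac{d}{dt}\partial U_t=(-\nu+g'(U_t))\,\partial U_t-\nu'U_t+(\partial g)(U_t).$$

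The bridge representation gives $E[V^2\mid X=z]\le C(1+y^2+z^2)$. Condition on $X=z$ and let $|z|\to\infty$ with $y$ fixed. Then $U_t/z\to c_t/s$ uniformly in $t$ and $\int|g'(U_t)|dt\to0$, both in probability. Therefore

$$\frac Vz\to\frac{s'}s-\nu'\int_0^\Delta e^{-\nu(\Delta-t)}c_t\,dt=\frac{s'}s-\nu'\Big(\frac1{2\nu}-\frac{\Delta}{e^{2\nu\Delta}-1}\Big)=\frac{v'}{2v}.$$

Consider

$$xP(T>x\mid Y_0=y)=\int xp_0\,P(|V|>xp_0\mid X=z)\,dz .$$

On $|z|\le C(1+|y|)$ the integrand tends to zero and is $O(1+|y|)$. On each remaining half-line, (4) shows that $t=xp_0/|z|$ is monotone in $z$, with $xp_0|dz|=v\,(1+O((1+|y|)/|z|))\,|dt|$. For fixed $t$ we have $|z|\to\infty$ as $x\to\infty$. Also $P(|V/z|>t\mid X=z)\le C\min(1,t^{-2})$. Each half-line therefore contributes $|v'|/2$ in the limit. Dominated convergence in $y$ completes the proof. □

**Example 3.2.** Let $dX_t=-\nu X_t\,dt+\sqrt\theta\,dW_t$ with $\nu>0$ known, and let $\Theta\subset(0,\infty)$ contain $[\theta_0,3\theta_0]$ in its interior. Then $\kappa=\theta/\theta_0$, and $\ell$ decreases for $\theta>\theta_0$. The function $Z$ is finite only for $\theta>2\theta_0$, where it is proportional to $\theta^{3/2}(\theta-2\theta_0)^{-1/2}$. Hence, in probability,

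$$\frac{\hat E_N[\theta]}{\theta_0}\longrightarrow\begin{cases}1,&\alpha\ge\alpha_c,\\ \kappa_*\in(1,2),&\beta<\alpha<\alpha_c,\\ 3,&\alpha<\beta.\end{cases}$$

## 4. Proof of Theorem 2.2

**Notation.** We write $A\prec B$ if, for all $\varepsilon,D>0$ and all large $N$,

$$P(|A|>N^\varepsilon B+N^{-D})\le N^{-D},$$

uniformly in the parameters considered. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. Such events hold almost surely for all large $N$. For a function $g(y,z)$, put $\Sigma g=\sum_{i=1}^Ng(Y_{i-1},Y_i)$. A small fixed number $\eta>0$ is used repeatedly. In the proofs, exponents denoted by $c>0$ do not depend on $\eta$ once $\eta$ is small.

The $X_k^y(\theta)$ and their derivatives in $(\theta,y)$ have all moments bounded by polynomials in $|y|$, uniformly in $m$. By Sobolev's inequality, their suprema over $\theta\in\Theta$, $|y|\le\ln N$ and $k\le n$ are $\prec1$. We have

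$$\partial\ln\hat p_\theta=\sum_kw_ks_k,\qquad w_k=\frac{K_h(z-X_k)}{n\hat p_\theta},\qquad s_k=\frac{(z-X_k)V_k}{h^2},\tag{5}$$

with $\sum_k w_k=1$. Thus, for $\theta\in\Theta$, $|y|\le\ln N$ and $|z|\le C\ln N$,

$$\ln\hat p_\theta\prec h^{-2},\qquad \partial\ln\hat p_\theta\prec h^{-2}.\tag{6}$$

Other derivatives are likewise bounded by powers of $N$, and these bounds also hold in every $L^q$. We use two consequences without further mention. First, complements of w.o.p. events can be discarded inside expectations. Second, a $\prec$ bound for these smooth quantities holds simultaneously in $(\theta,y,z)$, by a union bound over a polynomially fine grid.

Fix $0<a<\alpha$ and a smooth nondecreasing function $\chi_0$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define

$$\chi=1_{\{|y|\le\ln N\}}\chi_0(N^ap_0),\qquad \Theta_N=\{|\theta-\theta_0|\le N^{-\eta}\},\qquad R_\theta=\ln(\hat p_\theta/\bar p_\theta),$$

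$$e_N=h+m^{-1/2},\qquad \Psi^2=\frac1{nh}+\frac{N^a}{(nh)^2},\qquad \Gamma=(N+N^a)\Psi^2 .$$

**Proposition 4.1.** *Under Assumption 2.1, the following hold uniformly in $\theta\in\Theta_N$.*

(i) $\Sigma\chi\,\partial R_\theta\prec(\sqrt N+N^{a/2})\Psi/h+N\Psi^2+Nn^{-1/2}(1+\Psi/h)$.

(ii) $\Sigma\chi|R_\theta|\prec\sqrt{N\Gamma}+\Gamma$, *and* $\Sigma\chi(R_\theta-R_{\theta_0})\prec1+\Gamma+Nn^{-1/2}|\theta-\theta_0|$.

(iii) $\Sigma\chi\,\partial\ln(\bar p_\theta/p_\theta)\prec N(h^2+m^{-1}+N^{-a})+e_N(\sqrt N+N|\theta-\theta_0|)$.

(iv) $\Sigma(1-\chi)\prec1+N^{1-a}$, *and* $\partial\ln p_\theta\prec1$ *at every observation. Moreover,*

$$L_N'(\theta_0)\prec\sqrt N,\qquad L_N''(\theta_0)+NI\prec\sqrt N,\qquad L_N'''(\theta)\prec N.$$

*Proof of Theorem 2.2.* Take $a=\alpha-\eta$ if $\alpha\le1$, and $a=1+\eta$ if $\alpha>1$. Decompose

$$\hat L_N(\theta)-L_N(\theta)=\Sigma\chi R_\theta+\Sigma\chi\ln(\bar p_\theta/p_\theta)+\Sigma(1-\chi)\ln(\hat p_\theta/p_\theta).\tag{7}$$

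If $\alpha>1$, the last sum is almost surely zero for large $N$, by Lemma 8.2. If $\alpha\le1$, then $\beta<1/2$ and $\alpha>2\beta$. In that case (6), (13) and part (iv) show that the last sum and its derivative are $\prec N^{1+\eta}/(nh^2)$ on $\Theta_N$.

*Step 1: parameters outside $\Theta_N$.* Since $\alpha>\alpha_c$,

$$\Psi^2\le (nh)^{-1}+N^\eta\min(n,N)(nh)^{-2}\le N^{-c}.$$

So (7), part (ii) and Lemma 8.1 give $\hat L_N(\theta_0)\ge L_N(\theta_0)-N^{1-c}$.

Whenever $\alpha>\beta$, Bernstein's inequality and Lemma 8.1 give, w.o.p.,

$$\hat p_\theta\le p_\theta+N^{-c}\qquad\text{for all }\theta\in\Theta,\ |y|,|z|\le\ln N.\tag{8}$$

Let $g_\theta$ equal $\ln((p_\theta+N^{-c})/p_0)$ on this square and zero elsewhere. By (13), $g_\theta\prec1$, so $\Sigma g_\theta-NQg_\theta\prec\sqrt N$ by Lemma 8.2. The inequality $\ln x\le2(\sqrt x-1)$ yields

$$Qg_\theta\le-\iint(\sqrt{p_\theta}-\sqrt{p_0})^2\,dz\,\mu(dy)+N^{-c/3}.$$

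The double integral is at least a positive multiple of $(\theta-\theta_0)^2$. Near $\theta_0$ this follows from Fatou's lemma and $I>0$, and elsewhere from identifiability and compactness. For small $\eta$ we conclude that

$$\sup_{\theta\notin\Theta_N}\hat L_N(\theta)-\hat L_N(\theta_0)\le-N^{1-3\eta}.$$

*Step 2: parameters in $\Theta_N$.* We claim that, with $t=\theta-\theta_0$,

$$\hat L_N(\theta)-\hat L_N(\theta_0)=-(1+o(1))\tfrac12NIt^2+O\big(N^{1-r+3\eta}|t|+N^{1-2r+3\eta}\big).\tag{9}$$

By (iii), (iv) and the remarks after (7), only $\Sigma\chi R_\theta$ needs attention.

Let $\beta\le1/2$. Since $N^a\le\min(n,N^{1+\eta})$, the bound in (i) is at most

$$CN^{1+\eta}\big((Nnh^3)^{-1/2}+(nh^2)^{-1}+n^{-1/2}\big).$$

The first term in parentheses is at most $(nh^2)^{-1}$ if $nh\le N$, and at most $N^{-1/2}$ otherwise. So this bound is $O(N^{1-r+\eta})$, which gives (9).

Let $\beta>1/2$. Then $\Gamma\le CN^{2\eta}(1+(N/nh)^2)\le CN^{1-2r+2\eta}$, and (ii) gives (9).

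Finally, integration over $|t|\le N^{-1/2}$ shows that

$$\int e^{\hat L_N-\hat L_N(\theta_0)}\pi\,d\theta\ge\exp(-CN^{1-2r+3\eta}).$$

For $|t|\ge N^{-r+4\eta}$, Steps 1 and 2 bound the integrand by $\exp(-N^{1-2r+7\eta})$. Taking $\eta$ small proves the theorem. □

The same proof applies to the exact posterior, with $r=1/2$.

## 5. Proof of Proposition 4.1

### 5.1. Pointwise estimates

**Lemma 5.1.** *Fix $a<\alpha$. Let $\theta\in\Theta$, $|y|\le\ln N$ and $\lambda:=p_\theta(y,z)\ge N^{-a}/8$. Put*

$$\Lambda=nh\lambda,\qquad \psi=\max(\Lambda^{-1/2},\Lambda^{-1}),\qquad \omega=\hat p_\theta/\bar p_\theta-1 .$$

*Then*

$$\omega\prec\psi,\qquad R_\theta-\omega\prec\psi^2,\qquad \partial R_\theta\prec\psi/h,\qquad E\,\partial R_\theta\prec\psi^2 .$$

*The first three bounds also hold for the estimator $\hat p^{(k)}$ obtained by deleting the $k$th term of (2).*

*Proof.* The radius $\varrho=h+1/(n\lambda)\le h(1+\psi)$ is bounded by a negative power of $N$. Fix a small $\varepsilon>0$. By Lemma 8.1, $p^m\asymp\lambda$ and $\partial p^m\prec\lambda$ within distance $2N^\varepsilon\varrho$ of $z$. Also $\bar p\asymp\lambda$ and $\partial\ln\bar p\prec1$. Bernstein's inequality, after truncation of the $V_k$, gives

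$$\hat p-\bar p\prec\lambda\psi,\qquad \partial(\hat p-\bar p)\prec\lambda\psi/h.$$

This proves the first bound, and the next two when $\Lambda\ge N^\varepsilon$.

For any $\Lambda$, w.o.p. at least two simulated points lie within $N^\varepsilon\varrho$ of $z$. On this event,

$$w_k\le\exp(-N^{2\varepsilon})\quad\text{whenever }|z-X_k|>2N^\varepsilon\varrho.\tag{10}$$

Moreover $|\ln\hat p|\le C\ln N+N^{2\varepsilon}\varrho^2/h^2$, and $\partial\ln\hat p\prec N^\varepsilon\varrho/h^2$ by (5). If $\Lambda<N^\varepsilon$, then $1+\psi\le2N^\varepsilon\psi$. So the second and third bounds hold up to a factor $N^{C\varepsilon}$, which suffices because $\varepsilon$ is arbitrary. Deleting one term does not affect these arguments.

For the last bound, differentiate the joint density of $X_1,\dots,X_n$. Symmetry and $\int\partial p^m\,dx=0$ give

$$E\,\partial\ln\hat p=n\int E\ln(1+t(x))\,\partial p^m_\theta(y,x)\,dx,\qquad t(x)=\frac{K_h(z-x)}{n\hat p^{(1)}}.$$

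As in (10), only $|x-z|\le2N^\varepsilon\varrho$ matters.

If $\Lambda<N^\varepsilon$, use the w.o.p. bound $\ln(1+t)\le CN^{2\varepsilon}\varrho^2/h^2$. The right side is then $\prec N^{3\varepsilon}n\lambda\varrho^3/h^2\le N^{C\varepsilon}\psi^2$, and $\partial\ln\bar p$ obeys the same bound.

If $\Lambda\ge N^\varepsilon$, restrict to the w.o.p. event $|\omega_1|\le1/2$, where $\omega_1=\hat p^{(1)}/\bar p-1$. Write $\ln(1+t)=t+O(t^2)$. The quadratic term contributes $\prec n\lambda h/\Lambda^2=1/\Lambda$. The linear term equals $\partial\ln\bar p$ times the restricted expectation of $1/(1+\omega_1)$. That expectation is $1+O(1/\Lambda)$, because $E\omega_1=-1/n$ and $E\omega_1^2\le C/\Lambda$. □

### 5.2. Integrated estimates

On the set $G=\{|y|\le\ln N,\ p_0\ge N^{-a}/4\}$ we have $p_\theta\asymp p_0$ for $\theta\in\Theta_N$, and $|z|\le C\ln N$ by (13). Since $\psi^2p_0\le C\Psi^2$ there,

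$$\int1_G\psi^2p_0\,dz\prec\Psi^2,\qquad \sup_G\psi\le CN^{a/2}\Psi.\tag{11}$$

**Lemma 5.2.** *For $\theta\in\Theta_N$,*

$$\partial Q(\chi\omega)\prec n^{-1/2},\qquad Q(\chi\,\partial R_\theta)\prec\Psi^2+n^{-1/2}(1+\Psi/h).$$

*Proof.* It suffices to prove the bounds for fixed $y$. The function $\phi=\chi p_0/\bar p_\theta$ and its derivatives in $(\theta,z)$ are $\prec1$. The integral $\int\chi\omega p_0\,dz$ is the centred average of the independent variables $(K_h*\phi)(X_k)$, whose total $\theta$-derivatives are $\prec1$. This proves the first bound.

Let $F=\int\chi p_0\,\partial R_\theta\,dz$. Lemma 5.1 and (11) give $EF\prec\Psi^2$. Define $F^{(k)}$ in the same way from $\hat p^{(k)}$. By (5),

$$F-F^{(k)}=\int\chi p_0\,w_k\,\big(s_k-\partial\ln\hat p^{(k)}\big)\,dz .$$

By (10), only those $z$ with $\chi\ne0$ and $|z-X_k|\le2N^\varepsilon\varrho$ matter. If there are any, then $(y,X_k)\in G$, and $\lambda,\varrho,\psi$ at all such $z$ are comparable to their values at $X_k$. We use the latter values below.

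If $\Lambda<N^\varepsilon$, use $w_k\le1$ and $\lambda\varrho=(1+\Lambda)/n$. Then

$$F-F^{(k)}\prec N^{2\varepsilon}\lambda\varrho\,(\varrho/h^2+1+\psi/h)\le N^{C\varepsilon}\psi/(nh).$$

If $\Lambda\ge N^\varepsilon$, then $\bar p/\hat p-1\prec\psi$ and $\partial\ln\hat p^{(k)}\prec1+\psi/h$. Also $\int K_h(z-X_k)|s_k|\,dz\prec1/h$. Up to an error $\prec(1+\psi/h)/n$, the integral therefore equals

$$\frac1n\int\phi\,K_h(z-X_k)\,s_k\,dz=\frac{V_k}n\int K_h(z-X_k)\,\partial_z\phi\,dz\prec\frac1n .$$

In both cases, $F-F^{(k)}\prec B_k:=n^{-1}\big(1+h^{-1}(1_G\psi)(y,X_k)\big)$. By (11) and $N^a\le n$, both $(nEB_k^2)^{1/2}$ and $\sup B_k$ are $\prec n^{-1/2}(1+\Psi/h)$. Lemma 8.3 completes the proof. □

### 5.3. Conclusion

Part (i) follows from Lemma 8.2 applied to $\chi\,\partial R_\theta$, together with Lemmas 5.1 and 5.2 and (11).

Lemma 8.2 and (11) also give $\Sigma\chi\psi^2\prec\Gamma$ and $\Sigma\chi\omega-NQ(\chi\omega)\prec\sqrt\Gamma$. Now $R_\theta-\omega\prec\psi^2$ and $R_\theta\prec\psi+\psi^2$. The Cauchy–Schwarz inequality and the first bound of Lemma 5.2 give (ii).

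For (iii), the first two $\theta$-derivatives of $\ln(\bar p/p)$ are $\prec e_N$ on $G$, by Lemma 8.1. In view of Lemma 8.2, it remains to bound the mean at $\theta_0$. With $\phi=\chi\,\partial\ln\bar p$,

$$\int\chi p_0\,\partial\ln(\bar p/p)\,dz=\int\phi\,(p_0-\bar p)\,dz-\int(1-\chi)\,\partial(\bar p-p)\,dz .$$

The last integral is $\prec N^{-a}$ by Lemma 8.1(iii). All $z$-derivatives of $\phi$ are $\prec1$. Hence the first integral on the right is $\prec m^{-1}+h^2$, by (14) and the inequality $\|K_h*\phi-\phi\|_\infty\le h^2\|\phi''\|_\infty$.

For (iv), $Q(1-\chi)\prec N^{-a}$ by Lemma 8.1(iii), and Lemma 8.2 gives the first assertion. For any $D$, all observations satisfy $p_0\ge N^{-D}$ outside an event of probability $\prec N^{1-D}$. By Lemma 8.1(ii), each $\theta$-derivative of $\ln p_\theta$ at the observations is therefore $\prec1$ on $\Theta_N$. At $\theta_0$ these derivatives have all moments under $Q$, by Lemma 8.1(i), and the first two have means $0$ and $-I$. Truncation and Lemma 8.2 finish the proof. □

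## 6. Proof of Theorem 2.3

Put $\delta_N=1/(nh^2)$ and $a=1-\eta$. Under (3), $r=\min(1/2,\alpha-2\beta)$, and for some $c>0$,

$$N^{-1+c}\le\delta_N\le N^{-c},\qquad h^2+m^{-1}+n^{-1/2}\le N^{-c}\delta_N,\qquad h+N^{-r}\le N^{-c}\frac Nn,\qquad \frac Nn\le N^{-c}.\tag{12}$$

Let $J=\{|\theta-\theta_0|\le N^{-r+\eta}\}$. For given $(y,z)$, let $X_*$ be the point among the $X_k^y(\theta_0)$ nearest to $z$, and let $V_*$ be the corresponding $V_k$. Define

$$\tilde\chi=1_{\{|y|\le\ln N\}}\big(\chi_0(N^{1+\eta}p_0)-\chi_0(N^{1-\eta}p_0)\big),\qquad S_N=h^{-2}\,\Sigma\,\tilde\chi\,(z-X_*)V_* .$$

### 6.1. Reduction to the extreme observations

**Lemma 6.1.** *For small $\eta$, with probability tending to one,*

$$\sup_J|\hat L_N'-L_N'-S_N|\le N^{1-\eta/3}\delta_N .$$

*Proof.* Differentiate (7). Since $nh\le N^{1-\eta}$, we have $\Psi^2\le2N^{1-\eta}/(nh)^2$. By (12), the bound in Proposition 4.1(i) is $O(N^{1-\eta/2}\delta_N)$. On $J$ the same is true of the bound in (iii), because $e_N\le N^{-c}\delta_N^{1/2}$ and $N^{-r}\le\delta_N^{1/2}$. Also $\Sigma(1-\chi)\,\partial\ln p_\theta\prec N^\eta$.

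It remains to treat $\Sigma(1-\chi)\,\partial\ln\hat p_\theta$. This sum has $\prec N^\eta$ nonzero terms. By Lemma 8.2 we may assume that in each of them $1-\chi=\tilde\chi$ and $N^{-1-\eta}\le p_0\le N^{-1+\eta}$.

Condition on the data and consider one such pair $(y,z)$. Let $d_1\le d_2$ be the two smallest distances from $z$ to the points $X_k^y(\theta_0)$. Then $d_1\prec N^{1+\eta}/n$. Put $d=N^{1-3\eta}/n$. Conditioning on the nearest point and using Lemma 8.1 gives

$$P(d_2-d_1\le d)\le CnN^{-1+\eta}d=CN^{-2\eta}.$$

So, with probability tending to one, $d_2-d_1>d$ for all these pairs.

As $\theta$ ranges over $J$, all $X_k$ and $V_k$ change by $\prec N^{-r+\eta}$. By (12), both this quantity and $h$ are at most $N^{-c}d$. The nearest point therefore keeps its index, and all other weights in (5) are at most $\exp(-d^2/8h^2)$. Hence

$$\sup_J\big|\partial\ln\hat p_\theta-h^{-2}(z-X_*)V_*\big|\prec N^{-r+\eta}h^{-2}.$$

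The sum of these errors is $\prec N^{-r+2\eta}h^{-2}\le N^{1-c}\delta_N$. □

### 6.2. The law of the extreme contribution

**Lemma 6.2.** *For small $\eta$, $\ 2S_N/(a_N\delta_N)\Rightarrow(\pi/2)\,\mathcal C$.*

*Proof.* The left side is $\Sigma\xi$, where $\xi=(2n/a_N)\,\tilde\chi\,(z-X_*)V_*$. Fix $t\neq0$ and put

$$\varphi(y)=\int\big(1-e^{it\xi(y,z)}\big)\,p_0(y,z)\,dz .$$

Given the simulations and $Y_0,\dots,Y_{j-1}$, the $j$th summand has characteristic function $1-\varphi(Y_{j-1})$ at $t$.

We use the principle of conditioning [9]: if the product of the conditional characteristic functions of an adapted array converges in probability to a nonzero constant, then the characteristic function of the sum converges to that constant. Lemma 8.1(iii) gives the deterministic bound $\varphi\prec N^{-1+\eta}$, so $\sum_j|\varphi(Y_{j-1})|^2\to0$. It therefore suffices to show that $\sum_j\varphi(Y_{j-1})\to\pi|t|/2$ in probability. Fix $|y|\le\ln N$.

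*Fluctuation.* Deleting $X_k$ changes the integrand only at points $z$ with $\tilde\chi\ne0$ whose nearest simulation is $X_k$. Such points satisfy $|z-X_k|\prec1/(np_0(y,z))$. So $\varphi(y)$ changes by $\prec n^{-1}1\{p_0(y,X_k)\le2N^{-1+\eta}\}$. Lemma 8.3 gives

$$\varphi(y)-E\varphi(y)\prec(N^{-1+\eta}/n)^{1/2}+1/n\le N^{-1-c}.$$

*Mean.* Let $M(z,x)$ be the mass which $p^m_{\theta_0}(y,\cdot)$ gives to the interval with centre $z$ and radius $|z-x|$. Then

$$E\varphi(y)=nE\int\big(1-e^{it(2n/a_N)\tilde\chi(y,z)(z-X_1)V_1}\big)\,(1-M(z,X_1))^{n-1}p_0(y,z)\,dz .$$

Put $\lambda=p_0(y,X_1)$ and substitute $s=2n\lambda(z-X_1)$. Up to an error smaller than every power of $N$, only $|s|\le N^\eta$ and $N^{-1-\eta}/4\le\lambda\le2N^{-1+\eta}$ contribute. The last event has probability $\prec N^{-1+\eta}$. In this range, Lemma 8.1 gives

$$p_0(y,z)=\lambda(1+O(N^{-c})),\qquad (1-M)^{n-1}=e^{-|s|}(1+O(N^{-c})),$$

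and $\tilde\chi(y,z)=\tilde\chi(y,X_1)+O(N^{-c})$. Also $V_1/(a_N\lambda)\prec N^\eta$. Since $\frac12\int(1-e^{isx})e^{-|s|}ds=H(x):=x^2/(1+x^2)$, we obtain

$$E\varphi(y)=E\,H\Big(\frac{t\,\tilde\chi(y,X_1)V_1}{a_Np_0(y,X_1)}\Big)+O(N^{-1-c}).$$

The pair $(X_1,V_1)$ is within $\prec m^{-1/2}$ of its diffusion counterpart $(X,V)$. We may replace it by $(X,V)$ with an error of the same form.

We may also replace $\tilde\chi$ by 1, with an error $\prec N^{-1-\eta}$. Indeed, the event $p_0(y,X)<N^{-1-\eta}$ has probability $\prec N^{-1-\eta}$. On the event $p_0(y,X)\ge N^{-1+\eta}/2$, the bound $H(x)\le x^2$ gives a contribution

$$\prec a_N^{-2}\int1\{p_0\ge N^{-1+\eta}/2\}\,p_0^{-1}\,dz\prec N^{-1-\eta}.$$

Lemma 8.2, applied to $E\varphi$, now yields $\sum_j\varphi(Y_{j-1})=NE\,H(tT/a_N)+o_P(1)$. Finally, (R) and Potter's bounds give

$$NE\,H(tT/a_N)=\int_0^\infty NP\big(T>a_Nx/|t|\big)H'(x)\,dx\longrightarrow|t|\int_0^\infty\frac{2\,dx}{(1+x^2)^2}=\frac{\pi|t|}2 .\qquad\square$$

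### 6.3. From the score to the estimator

By Theorem 2.2, both posterior densities are smaller than every power of $N$ outside $J$ and at its endpoints. Integrate the derivative of each density over $J$. Since the logarithmic derivative of the prior is bounded,

$$\hat E_N[1_J\hat L_N']=O(1),\qquad E_N[1_JL_N']=O(1).$$

On $J$, Proposition 4.1(iv) gives

$$L_N'(\theta)=L_N'(\theta_0)+L_N''(\theta_0)(\theta-\theta_0)+O(N^{1-2r+3\eta}),$$

and $N^{-2r+3\eta}\le N^{-\eta}\delta_N$ by (12). Subtract the two identities and use Lemma 6.1 to get

$$-L_N''(\theta_0)\big(\hat E_N[\theta]-E_N[\theta]\big)=S_N+O_P(N^{1-\eta/3}\delta_N).$$

Replacing $f$ by its tangent at $\theta_0$ changes either estimator by $O(N^{-2r+2\eta})$. Since $L_N''(\theta_0)/N\to-I$ and $a_N=N^{1+o(1)}$, Lemma 6.2 proves the limit law.

Suppose now that $\alpha<2\beta+1/2$. Then $\delta_N\ge N^{-1/2+c}$, so $E_N[f]-f(\theta_0)$ is negligible on this scale. Put $\theta_N=\theta_0+S_N/(NI)$. Uniformly on $J$,

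$$\hat L_N'(\theta)=-NI(\theta-\theta_N)+O_P(N^{1-\eta/3}\delta_N).$$

Integrating from $\theta_N$ shows that $\hat\Pi_N(|\theta-\theta_N|\le N^{-\eta/4}\delta_N)\to1$ in probability. By Lemma 6.2, the probability that this interval contains $\theta_0$ tends to zero. This proves the assertion on coverage. □

## 7. Proof of Theorem 2.4

First we check that $\kappa(\theta_0)=1$. Lemma 8.1(iii) gives $Q(p_0\le1/N)\prec1/N$. Conversely, for each $y\in[0,1]$ there is $z$ with $p_0(y,z)=1/(2N)$. By Lemma 8.1(ii), $p_0$ stays in $[1/(4N),1/N]$ within distance $N^{-\varepsilon}$ of that point. Hence $Q(p_0\le1/N)\ge cN^{-1-\varepsilon}$.

### 7.1. The cost of the gaps

For $0<k\le2$, put

$$\Xi(k)=\min\{2\beta-\alpha k,\ \ 2/k-1-2(\alpha-\beta)\}.$$

This function is continuous and strictly decreasing, and $\Xi(2)=2(\beta-\alpha)$. We have $\Xi(1)>0$ exactly when $\alpha<\alpha_c$. If $\alpha>\beta$, the zero of $\Xi$ is $\kappa_*$.

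**Lemma 7.1.** *Let $0<k<2$ and $\varepsilon>0$.*

(i) *For fixed $\theta$ with $\kappa(\theta)\ge k$, with probability tending to one,*
$$\hat L_N(\theta)/N\ge\ell(\theta)-\varepsilon-N^{\Xi(k)+\varepsilon}.$$

(ii) *W.o.p., for all $\theta$ with $\kappa(\theta)\le k$,*
$$\hat L_N(\theta)/N\le\ln(1/h)-N^{\Xi(k)-\varepsilon}.$$

*Proof.* (i) By continuity of $\Xi$ we may assume $\kappa(\theta)>k$. Then $Qp_\theta^{-k}<\infty$, and with probability tending to one all observations satisfy $p_\theta\ge N^{-1/k}$. Put

$$\Lambda=nhp_\theta,\qquad M=\min\{h^{-2},N^{2/k}(nh)^{-2}\}.$$

Use Lemma 5.1 where $p_\theta\ge N^{\eta-\alpha}$, and (6) elsewhere. On the event just described, at every observation,

$$\ln(\hat p_\theta/p_\theta)\prec e_N+\min(1,\Lambda^{-1/2})+N^{2\eta}\min(\Lambda^{-2},M).$$

We have

$$Q\min(\Lambda^{-2},M)\le M^{1-k/2}Q\Lambda^{-k}\le CN^{\Xi(k)}.$$

If $\alpha>\beta$, the middle term has mean at most $C(nh)^{-k/4}$. If $\alpha\le\beta$, it is at most $1\le N^{\Xi(k)}$. Markov's inequality and the ergodic theorem prove (i).

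(ii) By (6) and a grid argument, it suffices to treat one $\theta$ with uniform bounds. Fix $0<s<\min(\alpha,1/k)$ and set

$$u=N^{-s},\qquad \varrho=N^{-\eta}/(nu),\qquad A=\{|y|\le\ln N,\ p_\theta\le u\}.$$

By (K), $Q(A)\ge N^{-sk-o(1)}$ and $Q(p_\theta\le2u)\prec Q(A)$. Consider the independent variables

$$q_j=Q\{(y,z)\in A:\ |z-X_j^y(\theta)|\le\varrho\},\qquad j\le n.$$

For $(y,z)\in A$, Lemma 8.1(ii) shows that $p^m_\theta\le2u$ within distance $\varrho$ of $z$. Thus $\sum_jEq_j\le4N^{-\eta}Q(A)$. The same lemma, applied to $p_\theta$ and to $p_0$, gives

$$\sup_{z:(y,z)\in A}p_0(y,z)\prec\int1\{p_\theta\le2u\}\,p_0\,dz .$$

Hence $q_j\prec\varrho\,Q(A)$ deterministically. Since $\varrho$ is bounded by a negative power of $N$, Bernstein's inequality gives $\sum_jq_j\le Q(A)/2$ w.o.p.

By Lemma 8.2, w.o.p. at least $NQ(A)/4$ observations are then at distance more than $\varrho$ from every simulated point. Each of them has $\ln\hat p_\theta\le\ln(1/h)-\varrho^2/2h^2$, and every other observation has $\ln\hat p_\theta\le\ln(1/h)$. Finally,

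$$Q(A)\varrho^2/h^2\ge N^{s(2-k)-2(\alpha-\beta)-2\eta-o(1)}.$$

The exponent approaches $\Xi(k)$ as $s\uparrow\min(\alpha,1/k)$ and $\eta\downarrow0$. □

### 7.2. Parts 1 and 2

By (6), w.o.p. $\int e^{\hat L_N}\pi\,d\theta\ge N^{-C}e^{\hat L_N(\theta_1)}$ for any fixed $\theta_1$. A set therefore has vanishing posterior mass if, with probability tending to one, $\hat L_N\le\hat L_N(\theta_1)-cN$ on it.

For part 1, choose $\theta_1$ and $1<k<k'<\min(2,\kappa(\theta_1))$ with $\Xi(k')>0$. Apply Lemma 7.1(i) at $\theta_1$ with $k'$. Apply Lemma 7.1(ii) on $\{\kappa\le k\}$, which is a neighbourhood of $\theta_0$. Since $\Xi(k)>\Xi(k')>0$, this neighbourhood has vanishing mass.

For part 2, (8) gives $\hat L_N\le\Sigma\ln(p_\theta+\delta)$ w.o.p., for each fixed $\delta>0$. The uniform ergodic theorem, followed by Dini's theorem as $\delta\downarrow0$, yields

$$\sup_\Theta(\hat L_N/N-\ell)\le o_P(1).$$

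Let $O$ be an open neighbourhood of the maximizers of $\ell$ over $\Theta_*$. By compactness, there is $k<\kappa_*$ with

$$\ell_1:=\sup\{\ell(\theta):\theta\notin O,\ \kappa(\theta)\ge k\}<\max_{\Theta_*}\ell .$$

By the closure assumption, there is $\theta_1$ with $\kappa(\theta_1)>\kappa_*$ and $\ell(\theta_1)>\ell_1$. Lemma 7.1(i) gives $\hat L_N(\theta_1)/N\ge\ell(\theta_1)-o_P(1)$. Lemma 7.1(ii) gives $\hat L_N/N\to-\infty$ uniformly on $\{\kappa\le k\}$. Hence $\hat\Pi_N(O)\to1$ in probability.

### 7.3. Part 3

Let $d_\theta(y,z)=\min_k|z-X_k^y(\theta)|$. From (2), $\ln\hat p_\theta=-d_\theta^2/2h^2+O(\ln N)$. Since $\alpha<\beta$, uniformly in $\theta$,

$$-4(nh)^2\hat L_N(\theta)/N=Z_N(\theta)+o(1),\qquad Z_N(\theta):=\frac2N\,\Sigma\,n^2d_\theta^2 .$$

For $M>0$, define $Z_N^M\le Z_N$ by replacing $n^2d_\theta^2$ with $1_{\{|y|,|z|\le M\}}\min(n^2d_\theta^2,M)$.

By Lemma 8.1, $P(nd_\theta>x)\to e^{-2p_\theta x}$ uniformly on compact sets. Changing one simulation alters the $Q$-mean of the truncated function by at most $C_M/n$. Lemmas 8.2 and 8.3, with a grid in $\theta$, therefore show that $Z_N^M$ converges uniformly in probability to a continuous function $Z^M$. An exponential variable of rate $2p$ has second moment $1/(2p^2)$, so $Z^M\uparrow Z$ as $M\to\infty$.

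Let $\theta_1$ minimize $Z$, with $\kappa(\theta_1)>2$. We show that $Z_N(\theta_1)\to Z(\theta_1)$ in probability. We may restrict the sum to $|y|,|z|\le\ln N$.

Where $\lambda=p_{\theta_1}\ge N^{\eta-\alpha}$, we have $P(d_{\theta_1}>x)\le e^{-n\lambda x}$ for $x\le N^{-\eta/2}$. Thus $2E\,n^2d_{\theta_1}^2$ is at most $C\lambda^{-2}$ there, and it converges pointwise to $\lambda^{-2}$. The remaining region contributes $\prec n^2N^{-(\alpha-\eta)\kappa(\theta_1)}$ to the mean, which tends to zero for small $\eta$. So the mean of the nonnegative variable $Z_N(\theta_1)-Z_N^M(\theta_1)$ tends to $Z(\theta_1)-Z^M(\theta_1)$. Letting $M\to\infty$ proves the convergence.

Let $O$ be an open neighbourhood of the minimizers of $Z$. By compactness and monotone convergence, $\inf_{\Theta\setminus O}Z^M>Z(\theta_1)$ for some $M$. With probability tending to one, $\hat L_N\le\hat L_N(\theta_1)-cN/(nh)^2$ outside $O$. This proves part 3. □

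## 8. Appendix

We use the following known facts under Assumption 2.1.

By [14, Theorem 1.2 and Remark 1.3],

$$C^{-1}e^{-C(z-\vartheta_\theta(y))^2}\le p_\theta(y,z)\le Ce^{-(z-\vartheta_\theta(y))^2/C},\tag{13}$$

where $\vartheta_\theta$ is the time-$\Delta$ flow of the drift and $|\vartheta_\theta(y)|\le C(1+|y|)$. In particular, $\ell$ is finite and continuous.

The explicit invariant density has Gaussian tails. The chain is geometrically ergodic [15], and hence absolutely regular at an exponential rate.

The Euler approximations of $X^y(\theta)$ and $\partial X^y(\theta)$ have $L^q$ error at most $C_q(1+|y|)^{C}m^{-1/2}$ for every $q$. The weak error satisfies

$$\Big|\int\phi\,(p_\theta^m-p_\theta)\,dz\Big|\le C(1+|y|)^C\|\phi\|_{C_b^4}/m.\tag{14}$$

See [10] for these Euler estimates.

### 8.1. Relative estimates for the densities

**Lemma 8.1.** *Let $q$ be any of $p,p^m,\bar p$, and let $\mathcal D$ be any derivative in $(\theta,z)$.*

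(i) *For every $\varepsilon\in(0,1)$, $|\mathcal Dq|\le C(1+|y|)^Cq^{1-\varepsilon}$, with $C$ independent of $N$.*

(ii) *Fix $D>0$. Suppose that $|y|\le\ln N$ and that one of the three densities is at least $N^{-D}$ at $(\theta,y,z)$. Then, at that point, all derivatives of $\ln q$ in $(\theta,z)$ are $\prec1$, and $\partial^j\ln(q/p)\prec e_N$ for $j=0,1,2$. For fixed $\varepsilon>0$, $q$ changes by a factor $1+O(N^{-\varepsilon/2})$ when $(\theta,z)$ moves by at most $N^{-\varepsilon}$.*

(iii) *For fixed $a>0$ and $|y|\le\ln N$, $\ \int1\{p_\theta\le N^{-a}\}(q+|\mathcal Dq|)\,dz\prec N^{-a}$.*

*Proof.* (i) Let $X$ be the endpoint of the diffusion or of its Euler scheme. Every Malliavin–Sobolev norm of $X$ and of its $\theta$-derivatives is bounded by a polynomial in $|y|$, uniformly in $m$. This is the usual consequence of the Burkholder and Gronwall inequalities; see [2, 16].

We check that the Malliavin variance $\mathcal M$ has uniformly bounded negative moments. Put $\tau=\Delta/m$, and let $J_j$ be the derivative of the Euler endpoint with respect to the state at step $j$. For $1\le l\le m$, ellipticity gives $\mathcal M\ge c\tau\sum_{j>m-l}J_j^2$. Since $E|J_j-1|^{2k}\le C_k(l\tau)^k$ for these $j$,

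$$P(\mathcal M<cl\tau/4)\le C_k(l\tau)^k .$$

Also $J_m=1$, so $\mathcal M\ge c\tau$ always. These two bounds give all negative moments. For the diffusion they are standard.

Let $q$ be the density of $X$. Integration by parts [16, Section 2.1] gives $\mathcal Dq(z)=q(z)E[H\mid X=z]$, where all Sobolev norms of the weight $H$ are polynomially bounded in $|y|$. One further integration by parts bounds $q(z)E[H^{2k}\mid X=z]$ by a polynomial in $|y|$. Hölder's inequality now gives (i) with $\varepsilon=1/(2k)$. Jensen's inequality transfers the result to $\bar p=K_h*p^m$.

(ii) By (i), the logarithmic derivatives of any of the densities are $\prec1$ wherever that density exceeds $N^{-D-1}$. By continuity, the density in the hypothesis stays within a factor $1+O(N^{-\varepsilon/2})$ of its value $\lambda$ on a neighbourhood of radius $N^{-\varepsilon}$.

The three densities are those of random variables which can be coupled within distance $\prec e_N$. For small $\varepsilon$, their distribution functions therefore differ by $\prec e_N\lambda$ on the neighbourhood of half that radius. So the other two densities have averages comparable to $\lambda$ there. By (i), they are comparable to $\lambda$ throughout.

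On an interval $\mathcal J$, the Landau–Kolmogorov inequality states that

$$\|g^{(j)}\|_\infty\le C_k\big(\|g\|_\infty^{1-j/k}\|g^{(k)}\|_\infty^{j/k}+|\mathcal J|^{-j}\|g\|_\infty\big).$$

Apply it, with $k$ large and $\varepsilon$ small, to the difference of two distribution functions. This gives $q-p\prec e_N\lambda$. A second application, to $\ln(q/p)$ as a function of $\theta$, proves the remaining bounds.

(iii) By (ii), $q\le2N^{-a}$ on the set of integration. On $|z|\le N^\varepsilon$ use (i). On $|z|>N^\varepsilon$, the integral of $q^{1/2}$ is smaller than every power of $N$, by the Cauchy–Schwarz inequality and the moment bounds. Part (i) with exponent $1/2$ handles this region. □

### 8.2. Two concentration inequalities

**Lemma 8.2.** *If $g(y,z)$ is bounded, and may depend on $N$ and on the simulations, then*

$$\Sigma g-NQg\prec(NQg^2)^{1/2}+\sup|g| .$$

*W.o.p., $\max_{i\le N}|Y_i|\le\ln N$. For each $\eta>0$, almost surely $\min_{i\le N}p_0(Y_{i-1},Y_i)\ge N^{-1-\eta}$ for all large $N$.*

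*Proof.* Condition on the simulations, and split the indices into residue classes modulo $\lceil\ln^2N\rceil$. By Berbee's coupling [3] and exponential mixing, the pairs in each class agree w.o.p. with an independent sample from $Q$. Bernstein's inequality in each class proves the first assertion. The second follows from the Gaussian tails of $\mu$.

By Lemma 8.1(iii), the events $\{p_0(Y_{i-1},Y_i)<i^{-1-\eta}\}$ have summable probabilities. The Borel–Cantelli lemma and the positivity of $p_0$ give the last assertion. □

**Lemma 8.3.** *Let $F$ and $F^{(k)}$, $k\le n$, be functions of the simulations whose $L^q$ norms are $O(N^C)$ for every $q$. Suppose that $F^{(k)}$ does not depend on $W^k$, and that $F-F^{(k)}\prec B(W^k)$ for a bounded function $B\ge0$. Then*

$$F-EF\prec(nEB^2)^{1/2}+\sup B.$$

*Proof.* Let $\mathbb E_k$ denote conditional expectation given $W^1,\dots,W^k$. The martingale differences of $F$ satisfy

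$$(\mathbb E_k-\mathbb E_{k-1})F=(\mathbb E_k-\mathbb E_{k-1})(F-F^{(k)})\prec B(W^k)+EB.$$

By Bernstein's inequality, the sum of their squares is $\prec nEB^2+\sup B^2$. Burkholder's inequality with arbitrarily high exponents, followed by Markov's inequality, proves the claim. □
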